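\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\En}{E_{F_n}}
\newcommand{\ts}{\theta^\ast}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}

\title{A short proof of asymptotic normality for sparse composite likelihood estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composite likelihood estimation requires a rule for weighting many partial scores. Huang and Ferrari (2017) choose the weights by an $\ell_1$-penalized criterion. Their main theorem states that the resulting one-step estimator is consistent and asymptotically normal when the number of scores grows with the sample size. This paper gives a short, self-contained proof under fewer conditions. The proof uses the small relative error of the empirical score covariance twice: it controls the estimated weights, and it implies the Lindeberg condition without higher moments. The theorem was stated under a standing assumption that all sub-models coincide. We weaken this assumption and show by an example that it cannot simply be deleted.
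\end{abstract}

\section{Introduction}

When a joint density is out of reach, inference can often be based on its low-dimensional margins or conditionals. This idea, known as composite likelihood (CL), goes back to Besag (1974) and Lindsay (1988); Varin et al.\ (2011) survey the subject. Both the accuracy and the cost of a CL estimator depend on how its components are weighted.

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of a random vector with density $f(\cdot;\ts)$, where $\ts\in\mathbb R^p$ and $p$ is fixed. Sample means are denoted by $\En$, expectations by $E$, and derivatives in $\theta$ by $\nabla$. The full score is $u^{ML}=\nabla\log f$. Sub-models $f_1,\dots,f_m$ supply partial scores $u_j=\nabla\log f_j$, and a composition rule $x\in\mathbb R^m$ combines them into $u(\theta,x)=\sum_j x_ju_j(\theta)$. The number $m$ may grow with $n$.

Huang and Ferrari (2017), henceforth HF, estimate a sparse rule and then take one Newton step from a preliminary estimator. Their Theorem 3.5 gives consistency and asymptotic normality of this sparse CL estimator (SCLE). Its proof is written for $p=1$ and draws on a lemma on optimality conditions, a uniqueness theorem, a convergence theorem for the rule, and five appendix lemmas. Two of its steps are incomplete. The effect of estimating the rule is discarded because the rule converges, although the error multiplies a growing number of sample means. Also, the proof of the Lindeberg condition replaces a higher moment by a power of the variance.

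Later work treats different statements. Huang and Ferrari (2024) obtain normality for the root of the estimating equation under componentwise conditions, with no rates linking $m$ to $n$. Di Caterina and Ferrari (2021) and Casa et al.\ (2024) use related criteria to select the nonzero elements of a large parameter.

Here we prove HF's theorem, for every $p$, from three short lemmas. Comparing the population rule with zero bounds all deterministic quantities. Subtracting two optimality conditions bounds the error in the estimated rule. The assumed convergence of the score covariance then yields the Lindeberg condition. We need no analysis of active sets, no preliminary bound on the estimated rule, and no separate proof of consistency.

The individual tools are classical. Transferring a compatibility condition between entrywise close matrices is standard for the lasso (B\"uhlmann and van de Geer, 2011, Chapter 6), and Chernozhukov et al.\ (2022) study a penalized quadratic criterion of the same form. Stability through monotone subgradients is a standard device of convex analysis. The link between normal limits and the law of large numbers for squares is due to Raikov (1938); see also Gin\'e (1980). The final expansion is the usual one for one-step estimators (van der Vaart, 1998, Section 5.7), and HF use it too.

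Section 2 recalls the estimator. Section 3 contains the conditions and the proof. Section 4 gives two examples, which the proof does not use, and Section 5 concludes. The lemma on the Lindeberg condition is proved in the appendix.

\section{Methodology}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. The notation $a\lesssim b$ means $a\le Cb$ for all large $n$, with a nonrandom constant $C$. As in HF, the partial scores are differentiable in $\theta$ and satisfy the likelihood identities
\begin{equation}\label{bartlett}
Eu_j=0,\qquad E(u^{ML}u_j^T)=E(u_ju_j^T)=-E\nabla u_j=:\cI_j\qquad\text{at }\theta=\ts .
\end{equation}

\subsection{The population composition rule}

Let $U(\theta)$ have columns $u_1(\theta),\dots,u_m(\theta)$, and put $S=U^TU$. Let $A=ES(\ts)$, and let $b$ be the diagonal of $A$, so that $b_j=\tr\cI_j$. For a nonrandom $\lambda=\lambda_n>0$, the population rule $w$ minimizes $\frac12E\|u^{ML}(\ts)-u(\ts,x)\|^2+\lambda\|x\|_1$ over $x$. By \eqref{bartlett}, it equivalently minimizes
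\[
Q(x)=\tfrac12x^TAx-b^Tx+\lambda\|x\|_1 .
\]
The variability matrix, the sensitivity matrix and the total information are
\[
J=\operatorname{Cov}u(\ts,w),\qquad K=-E\nabla u(\ts,w)=\sum_jw_j\cI_j,\qquad m^\ast=E\|u^{ML}(\ts)\|^2 .
\]
HF denote $w,J,K$ by $w^\ast_\lambda,J^\ast_\lambda,K^\ast_\lambda$. Since $K$ is symmetric, its eigenvalues are bounded away from zero exactly when $\|K^{-1}\|\lesssim1$. Its condition number is $\chi=\|K\|\,\|K^{-1}\|$.

\subsection{The empirical rule and the one-step estimator}

Let $\hat\theta$ be a preliminary estimator with $\hat\theta-\ts=O_p(n^{-1/2})$. Let $\hat A=\En S(\hat\theta)$, with diagonal $\hat b$. The empirical rule and the SCLE are
\begin{align}
\hat w&=\operatorname*{argmin}_x\ \{\tfrac12x^T\hat Ax-\hat b^Tx+\lambda\|x\|_1\},\notag\\
\hat\theta_\lambda&=\hat\theta+\hat K(\hat\theta)^{-1}\En u(\hat\theta,\hat w),\qquad \hat K(\theta)=-\En\nabla u(\theta,\hat w).\label{onestep}
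\end{align}

\section{Properties}

Let $L$ be the closed segment from $\ts$ to $\hat\theta$, and define
\[
r_1=\sup_{\theta\in L}\|\En S(\theta)-A\|_{\max},\qquad
r_2=\sup_{\theta\in L}\max_j\|\En\nabla u_j(\theta)+\cI_j\|_{\max}.
\]
HF take these suprema over a root-$n$ ball $\Theta_n$ about $\ts$, which they treat as containing $\hat\theta$, and they use the operator norm in $r_1$. Our quantities are therefore no larger than theirs. We use three conditions.
\begin{itemize}
\item[B.1] There is a constant $c_1$ with $b_j\le c_1$ for all $j$.
\item[B.2] There are $c_n>0$ such that $x^TAx\ge c_n\|x\|_1^2$ for all $x$, and $r_1{m^\ast}^2/(c_n\lambda^2)=o_p(1)$.
\item[B.3] $m^\ast=o(n)$ and $\chi\lesssim1$.
\end{itemize}

All three follow from HF's hypotheses. Condition B.1 is part of their moment condition C.1. Condition B.2 is their compatibility condition C.4, required only for $\|x\|_1=1$. (C.4 is printed with $\|x\|_1$ in place of $\|x\|_1^2$. This is a misprint, since that inequality fails for small $x$.)

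Condition B.3 comes from their standing assumptions. The bound on $m^\ast$ is imposed at the start of their Section 3. Their Section 1 assumes $f_1=\dots=f_m$, which we read as saying that all data subsets follow one fixed model. Then $K=(\sum_jw_j)\cI_1$, so $\chi$ is constant whenever $K$ is nonsingular. For $p=1$, the case in all their examples, $\chi=1$ whatever the sub-models are.

\subsection{Size and stability of the composition rule}

The first lemma bounds the population quantities.

\begin{lemma}\label{size}
Assume B.1 and $\|K^{-1}\|\lesssim1$. Then $J$ is nonsingular and $\lambda\lesssim1\le\chi\lesssim m^\ast$. With $g=\|J^{-1/2}\|$,
\[
g(1+\|w\|_1)\lesssim\chi\sqrt{m^\ast}/\lambda,\qquad
g^2\tr J\lesssim\chi m^\ast,\qquad
\|K^{-1}J^{1/2}\|\lesssim\sqrt\chi .
\]
\end{lemma}

\begin{proof}
Put $\kappa=\|K\|$, so that $1\le\chi\lesssim\kappa$. The inequality $Q(w)\le Q(0)$ reads
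\[
\tfrac12\tr J+\lambda\|w\|_1\le b^Tw=\tr K\le p\kappa .
\]
Since $w\ne0$ and $b^Tw\le c_1\|w\|_1$, we have $\lambda\le c_1$. Hence
\begin{equation}\label{zero}
\tr J\lesssim\kappa,\qquad 1+\|w\|_1\lesssim\kappa/\lambda .
\end{equation}
By \eqref{bartlett}, $K=E\{u^{ML}(\ts)u(\ts,w)^T\}$, so the Cauchy--Schwarz inequality gives $\|Kv\|^2\le m^\ast v^TJv$ for all $v$. Thus $J$ is nonsingular and $g\le\sqrt{m^\ast}\|K^{-1}\|$. Also $\kappa^2\le m^\ast\tr J\lesssim m^\ast\kappa$, so $\chi\lesssim\kappa\lesssim m^\ast$. The three displayed bounds now follow from \eqref{zero}, because $\kappa\|K^{-1}\|=\chi$ and $\kappa\|K^{-1}\|^2\lesssim\chi$.
\end{proof}

Write $\|x\|_A^2=x^TAx$ and $\epsilon=r_1/c_n$. Under B.2, the number $\epsilon$ bounds the relative error of the empirical covariance:
\begin{equation}\label{relative}
|x^T\{\En S(\theta)-A\}x|\le r_1\|x\|_1^2\le\epsilon\|x\|_A^2\qquad(\theta\in L,\ x\in\mathbb R^m).
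\end{equation}

\begin{lemma}\label{stable}
Assume B.1 and B.2. On the event $\epsilon\le1/2$, both rules exist and are unique, and $\delta=\hat w-w$ satisfies
\[
\|\delta\|_1+\sqrt m\,\|\delta\|_A\le2(1+\sqrt{c_1})\,\epsilon\,(1+\|w\|_1).
\]
\end{lemma}

\begin{proof}
By \eqref{relative}, $\hat A\succeq A/2\succ0$, so both criteria are strictly convex and coercive. At their minimizers, $\hat b-\hat A\hat w$ and $b-Aw$ are subgradients of $\lambda\|\cdot\|_1$ at $\hat w$ and $w$, respectively. Subgradients of a convex function are monotone, so $\delta^T(\hat b-\hat A\hat w-b+Aw)\ge0$. Therefore
\[
\tfrac12\|\delta\|_A^2\le\delta^T\hat A\delta\le\delta^T\{\hat b-b-(\hat A-A)w\}\le r_1(1+\|w\|_1)\|\delta\|_1 .
\]
With B.2 this gives $\|\delta\|_1\le c_n^{-1/2}\|\delta\|_A\le2\epsilon(1+\|w\|_1)$. Finally, averaging B.2 over $x\in\{-1,1\}^m$ gives $c_nm^2\le\tr A\le c_1m$. Hence $\sqrt m\le\sqrt{c_1}\,c_n^{-1/2}$, and the claim follows.
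\end{proof}

\subsection{Limit distribution of the one-step SCLE}

The following result contains Theorem 3.5 of HF.

\begin{theorem}\label{main}
Suppose that the eigenvalues of $K$ are bounded away from zero for large $n$. Under Conditions B.1--B.3, if $r_2\sqrt{m^\ast}/\lambda=o_p(1)$, then $\hat\theta_\lambda$ is well defined with probability tending to one, and
\begin{itemize}
\item[(i)] $\|\hat\theta_\lambda-\ts\|_1\overset{P}{\to}0$;
\item[(ii)] $T_n:=\sqrt n\,J^{-1/2}K(\hat\theta_\lambda-\ts)\overset{D}{\to}N_p(0,I)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{size}, $\lambda\lesssim1\lesssim m^\ast$. So both $\sqrt{m^\ast}/\lambda$ and $m^\ast$ lie between constant multiples of $1$ and ${m^\ast}^2/\lambda^2$. The two rate conditions and Lemma \ref{size} then give
\begin{equation}\label{rates}
g(1+\|w\|_1)(\epsilon+r_2)=o_p(1),\qquad \epsilon\,g^2\tr J=o_p(1),\qquad \epsilon+r_2=o_p(1).
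\end{equation}
In particular, Lemma \ref{stable} applies with probability tending to one, and
\begin{equation}\label{delta}
g\,(\|\delta\|_1+\sqrt m\,\|\delta\|_A)=o_p(1).
\end{equation}

\emph{The score.} Let $\xi=J^{-1/2}u(\ts,w)$, which has mean zero and covariance $I$. Let $Y=g^2\|u(\ts,w)\|^2$, so that $\|\xi\|^2\le Y$ and $EY=g^2\tr J\lesssim m^\ast=o(n)$. Taking $x=w$ and $\theta=\ts$ in \eqref{relative} gives $|\En Y-EY|\le\epsilon EY=o_p(1)$. Lemma A in the appendix now shows that $E(\|\xi\|^2;\|\xi\|^2>\eta n)\to0$ for every $\eta>0$. This is the Lindeberg condition, so $\sqrt n\En\xi\overset{D}{\to}N_p(0,I)$.

The matrix $G=\sqrt n\,\En U(\ts)A^{-1/2}$ satisfies $E\tr(G^TG)=m$, because the scores are centered. Hence $\|J^{-1/2}GA^{1/2}\delta\|\le O_p(1)\,g\sqrt m\,\|\delta\|_A=o_p(1)$ by \eqref{delta}, and
\begin{equation}\label{score}
\sqrt n\,J^{-1/2}\En u(\ts,\hat w)=\sqrt n\En\xi+J^{-1/2}GA^{1/2}\delta\overset{D}{\to}N_p(0,I).
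\end{equation}

\emph{The derivative.} Put $D(\theta)=J^{-1/2}\{\hat K(\theta)-K\}$. We have $\|\cI_j\|\le c_1$ and
\[
\hat K(\theta)-K=\sum_j\delta_j\cI_j-\sum_j\hat w_j\{\En\nabla u_j(\theta)+\cI_j\}.
\]
So \eqref{rates} and \eqref{delta} give
\begin{equation}\label{deriv}
\sup_{\theta\in L}\|D(\theta)\|\le g\{c_1\|\delta\|_1+pr_2(\|w\|_1+\|\delta\|_1)\}=o_p(1).
\end{equation}
Since $\|K^{-1}J^{1/2}\|\lesssim1$, it follows that
\begin{equation}\label{factor}
J^{-1/2}\hat K(\hat\theta)=\{I+D(\hat\theta)K^{-1}J^{1/2}\}J^{-1/2}K=\{I+o_p(1)\}J^{-1/2}K .
\end{equation}
In particular, $\hat K(\hat\theta)$ is invertible with probability tending to one.

\emph{The Newton step.} The function $F(\theta)=J^{-1/2}\{\En u(\theta,\hat w)+\hat K(\hat\theta)(\theta-\ts)\}$ has derivative $D(\hat\theta)-D(\theta)$. By \eqref{deriv} and the mean value inequality, $\sqrt n\{F(\hat\theta)-F(\ts)\}=o_p(1)$. Here $\sqrt nF(\ts)$ is the left side of \eqref{score}, while $\sqrt nF(\hat\theta)=\{I+o_p(1)\}T_n$ by \eqref{onestep} and \eqref{factor}. This proves (ii). Part (i) follows, since $\hat\theta_\lambda-\ts=n^{-1/2}K^{-1}J^{1/2}T_n=O_p(n^{-1/2})$.
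\end{proof}

The argument also covers arbitrary sub-models with unbounded $\chi$, which lie outside HF's standing assumptions.

\begin{corollary}\label{general}
Theorem \ref{main} holds without B.3 if $\chi m^\ast=o(n)$ and $\chi^{3/2}r_2\sqrt{m^\ast}/\lambda=o_p(1)$.
\end{corollary}

\begin{proof}
Since $\chi\lesssim m^\ast$, both $\chi^{3/2}\sqrt{m^\ast}/\lambda$ and $\chi m^\ast$ are $O({m^\ast}^2/\lambda^2)$. Thus \eqref{rates} still holds, and its first bound improves to $o_p(\chi^{-1/2})$, as do \eqref{delta} and \eqref{deriv}. This offsets $\|K^{-1}J^{1/2}\|\lesssim\sqrt\chi$ in \eqref{factor}. The rest is unchanged, except that $EY\lesssim\chi m^\ast=o(n)$ and $\hat\theta_\lambda-\ts=O_p(\sqrt{\chi/n})=o_p(1)$.
\end{proof}

\section{Examples for special models}

\subsection{A common mean of exchangeable normal variates}

Consider HF's model $X\sim N_m(\theta1_m,\Sigma)$, where $\Sigma=(1-\rho)I+\rho1_m1_m^T$ with fixed $\rho\in(0,1)$, and $u_j=X_j-\theta$. Here $A=\Sigma$, so we may take $c_n=(1-\rho)/m$. Moreover $m^\ast=m/\{1+\rho(m-1)\}\in[1,1/\rho]$, and $K=(1-\lambda)m^\ast$ for $\lambda\le1/2$. We have $r_2=0$. If $\log m=o(n)$, Bernstein's inequality and a union bound give $r_1=O_p(\sqrt{\log(2m)/n})$. Theorem \ref{main} therefore applies whenever $\lambda\le1/2$ and $m^2\log(2m)=o(n\lambda^4)$. This allows $m\to\infty$ and $\lambda\to0$ together.

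\subsection{Unequal sub-models with two parameters}

We show that (ii) can fail if the common sub-model assumption is deleted and nothing replaces it. The example keeps HF's other hypotheses, with the square restored in C.4.

Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=-1$. Put
\[
t_k=1/\log k,\qquad a_k=(\log\log k)^{-1/2},\qquad \psi_k(t)=a_kk^{-4}\psi\{k^2(t-t_k)\}.
\]
Choose $k_0$ so large that, for $k\ge k_0$, the $\psi_k$ have disjoint supports in $(0,1)$ and $|\psi_k|\le1/2$. Let $R_k$ be the Rademacher functions on $[0,1]$. The $j$th data subset is $(Z_j,W_j)$, where $Z_j\sim N_2(\theta,\diag(1,j^2))$ and $W_j$ has density $1+\sum_{k\ge k_0+j}\psi_k(\theta_2)R_k$ on $[0,1]$. All these variables are independent. Writing $\ell_j(\theta_2)$ for the log-density of $W_j$, we have
\[
u_j(\theta)=\bigl(Z_{j1}-\theta_1,\ j^{-2}(Z_{j2}-\theta_2)+\ell_j'(\theta_2)\bigr)^T .
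\]
Take $\ts=0$, $m=\lceil\sqrt{\log n}\,\rceil$ and $\lambda=m^{-1/4}$.

We first check the hypotheses. On the support of $\psi_k$, for $k\ge k_0+j$, we have $E\ell_j=\frac12\log(1-\psi_k^2)$ and
\[
\ell_j^{(i)}=O(a_kk^{2i-4}),\qquad (E\ell_j)^{(i)}=O(a_k^2k^{2i-8})\qquad(0\le i\le4),
\]
uniformly in $j$ and $W_j$. Elsewhere $\ell_j=0$. Thus $\ell_j$ and $E(\ell_j')^2$ are $C^2$ and $E\ell_j$ is $C^4$, all with uniformly bounded derivatives, and $\ell_j'(0)=\ell_j''(0)=0$. This gives HF's moment and smoothness conditions C.1, C.2, C.5 and C.6. The scores have a joint density, which gives their general position condition C.3. For $k_0$ large, the bound on $(E\ell_j)'$ also shows that zero is the only root of each $Eu_j$.

Next, $A=\diag(1+j^{-2})$. Hence we may take $c_n=1/m$, and $m^\ast\sim m=o(\log n)$ and $w_j=1-\lambda/(1+j^{-2})$. The matrices $J$ and $K$ are diagonal, with $K_{11}\sim m$ and $J_{22},K_{22}\to\zeta=\pi^2/6$. On $\Theta_n$ we have $u_j(\theta)-u_j(0)=O(n^{-1/2})$ uniformly. So HF's $r_1$, and their $r_3=\sup_{\Theta_n}\max_j\|\En u_j(\theta)\|_1$, are both $O_p(m/\sqrt n)$. Only those $\psi_k$ with $\log k\gtrsim\sqrt n$ contribute on $\Theta_n$, so their $r_2$ is $O(1/m)$. Consequently $r_1{m^\ast}^2/(c_n\lambda^2)$, $r_2\sqrt{m^\ast}/\lambda$ and $r_3m^\ast/\lambda$ all tend to zero in probability, as HF require.

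Now let $N=4^{nm}$. Under $\ts$, the $R_k(W_j^{(i)})$ are independent fair signs. With probability at least $1-\exp(-2^{nm})$, some $k\in[N,2N)$ has $R_k(W_j^{(i)})=1$ for all $i\le n$ and $j\le m$. Set $\hat\theta=(0,t_k)^T$ for the first such $k$, and $\hat\theta=0$ if there is none. Then $\|\hat\theta-\ts\|\le1/n$. (For root-$n$ consistency at every parameter value, use $\En Z_1$ instead when its norm exceeds $n^{-1/4}$.)

At this $t_k$, every observation has $\ell_j'=0$ and $\ell_j''=-a_k$, where $a_k\sim1/m$. Lemma \ref{stable} gives $\|\delta\|_1=O_p(m^3/\sqrt n)$. So $\hat K(\hat\theta)$ is diagonal, and
\[
\hat K(\hat\theta)_{22}=\sum_j\hat w_j(j^{-2}+a_k)\overset{P}{\to}\zeta+1,\qquad
\sqrt n\,\{\En u(\hat\theta,\hat w)\}_2\overset{D}{\to}N(0,\zeta).
\]
By \eqref{onestep}, the second coordinate of $T_n$ converges to $N(0,\zeta^2/(\zeta+1)^2)$, which is not standard normal.

\section{Conclusion and final remarks}

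The limit theory of the SCLE rests on the relative error bound \eqref{relative}. At the preliminary estimator, it makes the empirical criterion strongly convex, and so controls the estimated rule. At the true parameter, it is a law of large numbers for the squared score, and so gives the Lindeberg condition.

Several of HF's hypotheses turn out to be unnecessary. The proof does not use the variance bound in C.1, any of C.2, C.3, C.5 and C.6, or the rate condition on $r_3$. Entrywise convergence of the score covariance suffices. The common sub-model assumption matters only through the condition number of $K$. Section 4.2 shows that the conditions must account for this number in some way, but we do not claim that the exponent $3/2$ in Corollary \ref{general} is the best possible.

\section*{Appendix}

The following lemma is a form of Raikov's principle in which the means may diverge.

\begin{lemmaA}
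Let $Y\ge0$ be a function of one observation, whose law may depend on $n$. If $EY=o(n)$ and $\En Y-EY=o_p(1)$, then $E(Y;Y>\eta n)\to0$ for every $\eta>0$.
\end{lemmaA}

\begin{proof}
Let $\varphi$ be the characteristic function of $V=(Y-EY)/n$. Then $\varphi^n$ is that of $\En Y-EY$, so $\varphi^n\to1$ uniformly on $[0,1]$. Taking continuous logarithms that vanish at $0$ gives $n\log\varphi(1)\to0$, and hence $n\{\varphi(1)-1\}\to0$. Since $EV=0$, the real and imaginary parts give
\[
nEh(V)\to0,\qquad\text{where } h(v)=(1-\cos v)+(v-\sin v).
\]
The function $h$ is positive on $(0,\infty)$, and $h(v)\ge v^2/3-|v|^3/6\ge0$ on $[-1,0]$. As $h(v)/v\to1$ at infinity, there is $c>0$ with $h(v)\ge cv$ for $v\ge\eta/2$. For large $n$ we have $V\ge-1$ everywhere, and $V\ge Y/(2n)\ge\eta/2$ on $\{Y>\eta n\}$. Therefore $E(Y;Y>\eta n)\le(2/c)\,nEh(V)\to0$.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
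\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36, 192--236.
\item B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.
\item Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90, 967--1027.
\item Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.
\item Gin\'e, E. (1980). Sums of independent random variables and sums of their squares. \emph{Pub. Mat. UAB} 22.
\item Huang, Z. and Ferrari, D. (2017). Fast construction of efficient composite likelihood equations. arXiv:1709.03234.
\item Huang, Z. and Ferrari, D. (2024). Fast construction of optimal composite likelihoods. \emph{Statistica Sinica} 34, 47--66. Cited in the version arXiv:2106.05219.
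\item Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80, 221--239.
\item Raikov, D. A. (1938). On a connection between the central limit law of the theory of probability and the law of large numbers. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 2, 323--338.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statistica Sinica} 21, 5--42.
\end{list}

\end{document}
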